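# Linear Bandits with Ranking Feedback under Information Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with ranking feedback, a user observes the rewards, and the system sees only how she ranks the arms. Regret $\tilde O(\sqrt T)$ is known when she ranks a few unrelated arms by their empirical means. We determine the optimal dependence on the horizon in the linear case, where she ranks an arbitrary finite arm set by regression on features that may be hidden from the system. For a least squares user, we give an algorithm with regret $\tilde O(\mathrm{poly}(d_x)\sqrt{d_vT})$, where $d_x$ and $d_v$ are the feature dimensions of the user and the system. The bound does not depend on the number of arms. For a ridge user whose hidden features have conditioning $\kappa$, the minimax regret is $\min\{\sqrt{\kappa T},T^{2/3}\}$, up to logarithmic and dimension factors.

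## 1 Introduction

Bandit algorithms usually assume that rewards are reported as numbers. People are often able to say which options have served them better, but not by how much. Maran et al. (2024) modeled this as *bandits with ranking feedback*: after each pull, the system sees the order of the arms' empirical means and nothing else. They showed that logarithmic regret is impossible, while $\tilde O(\sqrt T)$ regret is achievable with a polynomial dependence on the number of arms.

A user facing a large catalog generalizes across items, and she may do so with features that the system does not know. To our knowledge, it has been open whether $\sqrt T$ regret is possible in this linear setting, even with shared features. For general arm sets, the best available rate is the $T^{2/3}$ of explore-then-commit. A ranking does not reveal whether a gap is large or tiny, so the evidence against an arm is how long it has stayed behind. Under regression this evidence is hard to assess, because adaptively chosen pulls of other arms also move the arm's estimate.

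In this paper we settle the question. Our starting point is an idea that Wang et al. (2021) introduced for incentivized exploration: confidence widths in the system's features dominate the widths in any linear image of those features. A system can therefore control the uncertainty of an estimator that it cannot see. We combine this with *replay*, that is, repeating all past pulls, which shrinks the widths of every representation by the same factor. Our results are:

- For a least squares user, the regret is $\tilde O(d_x^9\sqrt{d_vT})$ on every finite arm set, under any information gap (Theorem 1). The noise need not be Gaussian, at a further polynomial cost in dimension (Corollary 1).
- For a ridge user, the information gap changes the rate to $\min\{\sqrt{\kappa T},T^{2/3}\}$, and this rate is optimal (Theorems 2 and 3).

## 2 Problem Definition

**Notations and assumptions.** The arm set $\mathcal A$ is fixed and finite. Arm $a$ has system features $v_a\in\mathbb R^{d_v}$ and user features $x_a\in\mathbb R^{d_x}$. Each family spans its space.

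**Assumption 1** (Information gap, Wang et al., 2021). *There is a matrix $P$, unknown to the system, such that $x_a=Pv_a$ for all arms.*

The expected reward is $f(a)=x_a^\top\theta\in[-1,1]$, with $\theta$ unknown to both parties. Let $a^*$ be a best arm and $\Delta_a=f(a^*)-f(a)$. The system knows the horizon $T\ge8$ and an upper bound $d$ on $d_x$. The choice $d=d_v$ is always valid.

**Ranking feedback.** In round $t$ the system pulls $a_t$. Only the user observes the reward $r_t=f(a_t)+\eta_t$. The $\eta_t$ are independent standard Gaussians, except in Corollary 1. Write
$$A_t=\sum_{s\le t}x_{a_s}x_{a_s}^\top,\qquad S_t=\sum_{s\le t}x_{a_s}\eta_s .$$
The user computes an estimate $\hat\theta_t$ and reveals the order of the values $\hat f_t(a)=x_a^\top\hat\theta_t$. Ties are broken by a fixed rule. We consider two kinds of user.

- A *least squares user* takes $\hat\theta_t=A_t^{+}\sum_{s\le t}x_{a_s}r_s$.
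- A *ridge user* takes $\hat\theta_t=(A_t+I)^{-1}\sum_{s\le t}x_{a_s}r_s$. In this case we normalize $\|\theta\|,\|v_a\|,\|P\|\le1$. She has *conditioning* $\kappa\ge1$ if $\max_a|x_a^\top z|\ge\|z\|/\kappa$ for all $z$.

**Examples.** One-hot features on both sides, with a least squares user, give the model of Maran et al. (2024). Taking $P=I$ gives the linear problem without a gap. One-hot system features describe a system that knows nothing about the user's representation.

**Objective.** The system minimizes $R(T)=\mathbb E\sum_{t\le T}\Delta_{a_t}$. The notation $\tilde O$ hides powers of $\log T$.

## 3 Method

### 3.1 Controlling the user's widths under information gap

The user's width for arm $a$ is $\sigma_t(a)=\|x_a\|_{A_t^{-1}}$. The system cannot compute it, but can force it down.

**Lemma 1.** *Every nonempty $C\subseteq\mathcal A$ has a* cover*: a multiset $B$ of $4d_v$ arms from $C$, computable from the system's features, such that*
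$$x_ax_a^\top\preceq\sum_{c\in B}x_cx_c^\top\qquad\text{for all }a\in C.$$

*Proof.* Work in the span of $\{v_a:a\in C\}$; the claim is trivial if this span is zero. Choose $B$ to maximize the determinant of $W=\sum_{c\in B}v_cv_c^\top$.

Suppose $\|v_a\|^2_{W^{-1}}>1$ for some $a\in C$. Adding $a$ more than doubles the determinant. The $4d_v+1$ resulting leverage scores sum to at most $d_v$, so some arm can be removed while keeping $3/4$ of the determinant. This contradicts maximality.

Hence $v_av_a^\top\preceq W$. Multiply by $P$ on the left and $P^\top$ on the right. ∎

The exchange step also finds a cover by local search. The final step is the unregularized form of the width comparison in Wang et al. (2021, Lemma 2).

Set
$$\beta=\sqrt{10d\log T},\qquad b=\frac1{40\log T},\qquad L=\left\lceil(16\beta/b)^2\right\rceil=\tilde O(d).$$

> **Algorithm 1: Replay and Explore**
>
> **Input:** an integer $q\ge L$.
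>
> **Initialize:** $C_{-1}=C_0=C_1=\mathcal A$.
>
> **For** phases $j=0,1,2,\dots$
>
> 1. *Replay* (if $j\ge1$). Let $N_a$ be the number of pulls of $a$ before this phase. Make $q(L-1)$ identical *passes*, each pulling every arm $a$ exactly $N_a/q$ times.
> 2. *Explore.* Let $B_j$ be a cover of $C_{j-1}$. Pull each element of $B_j$ exactly $qL^{2j}$ times.
> 3. *Record.* Let $\ell_j$ be the top-ranked arm at the end of the phase. If $j\ge2$, let $C_j$ contain the arms ranked at or above $\ell_{j-2}$ after at least one round of this phase.

All counts at the start of a phase are multiples of $q$, so the passes are well defined. We call the arms in $C_j$ *challengers*. Note that $\ell_j\in C_j$, and that $\ell_{j-2}\in C_j$ for $j\ge2$.

Phase $j$ ends at the deterministic round $t_j=4d_vq\sum_{i\le j}L^{j+i}$, so
$$4d_vqL^{2j}\le t_j\le8d_vqL^{2j}.\tag{1}$$
Write $\sigma^{(j)}=\sigma_{t_j}$ and $w_j=L^{-j}/\sqrt q$. Replay multiplies $A_t$ by $L$. Together with Lemma 1, this gives three facts for every $P$:
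$$\sigma^{(j)}(a)\le L^{-1/2}\,\sigma^{(j-1)}(a)\quad\text{for all }a\text{ and }j\ge1,\tag{2}$$
$$\sigma^{(j)}(a)\le w_j\quad\text{for all }a\in C_{j-1},\tag{3}$$
$$x_ax_a^\top\preceq A_{t_0}/q\quad\text{for all }a.\tag{4}$$
In particular, $A_t$ is invertible from round $t_0$ on.

Let $\mathcal E$ be the event that, for all $t_0\le t\le T$ and all arms $a$,
$$\|S_t\|_{A_t^{-1}}\le\beta,\qquad \left|\hat f_t(a)-f(a)-x_a^\top A_t^{-1}S_t\right|\le\tfrac b4\,\sigma_t(a).\tag{5}$$
On $\mathcal E$ we have $|\hat f_t(a)-f(a)|\le2\beta\sigma_t(a)$.

**Lemma 2.** *For a least squares user, $\mathbb P(\mathcal E)\ge1-1/T$. The same holds for a ridge user with conditioning $\kappa$ if $q\ge\kappa^2L$.*

The proof is in the appendix.

### 3.2 Exploration by replay

A good arm that is underestimated may stop being a challenger. The next lemma shows that underestimation is unlikely to last.

**Lemma 3.** *Fix an arm $c$ with $x_c\ne0$ and phases $1\le i_0\le i_1$ with $t_{i_1}\le T$. The probability that $\mathcal E$ holds and*
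$$\hat f_t(c)-f(c)\le\tfrac b2\,\sigma_t(c)\quad\text{in every round of phases }i_0,\dots,i_1$$
*is at most $100\log T\cdot L^{-(i_1-i_0)/2}$.*

*Proof Sketch.* If the pulls are fixed in advance, the normalized error of $c$ is a one-dimensional Gaussian Markov chain. Adaptive pulls break this property, since they may depend on the noise in directions orthogonal to $x_c$. During replay, fresh noise overwhelms those directions, and it is independent of the error of $c$ at the ends of passes. The next cover was fixed before the replay began, so it cannot depend on this fresh noise. We can thus couple the error to an exact Markov chain and bound the probability that the chain stays low. The full proof is in the appendix. ∎

**Discussion.** Ignore dimension factors, and suppose that $a^*$ was last a challenger at time $m$. Its width was then at most $m^{-1/2}$, and replay reduces it to $(mt)^{-1/4}$ by time $t$. By Lemma 3, the arm is overlooked for that long with probability about $(m/t)^{1/4}$. The product of these two quantities is $t^{-1/2}$ for every $m$.

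There is no slack in this calculation. Losing even a constant factor per phase in Lemma 3 would cost more than any power of $\log T$.

## 4 Analysis

### 4.1 Regret upper bound

**Theorem 1.** *For a least squares user, Algorithm 1 with $q=L$ satisfies*
$$R(T)=\tilde O\big(d^9\sqrt{d_vT}\big)$$
*for every finite arm set and every $P$.*

We first show that a good arm rarely has a large width, and then that challengers have small gaps. Both lemmas apply whenever $\mathbb P(\mathcal E)\ge1-2/T$.

**Lemma 4.** *Fix an arm $c$, a phase $j$ with $t_j\le T$, and $s>0$ with $\Delta_c\le bLs/4$. Then*
$$\mathbb P\big(\mathcal E,\ \sigma^{(j)}(c)\ge s\big)\le100\log T\cdot L^3\,w_j/s.$$

*Proof.* Let $k$ be the largest integer with $s\ge w_jL^{k/2}$. If $k<5$, the bound exceeds one. Otherwise set $i_0=j-k+3$ and $i_1=j-2$, and suppose that the event occurs. By (2),
$$\sigma^{(i)}(c)\ge sL^{(j-i)/2}\ge L^{3/2}w_i\qquad\text{for }\max(i_0,0)\le i\le j.\tag{6}$$
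For $i\le2$, (3) applies to every arm and contradicts (6). So the event is empty unless $i_0\ge3$.

Let $i_0\le i\le i_1$. Comparing (3) and (6) at phase $i+1$ shows that $c\notin C_i$. Hence $c$ is ranked below $\ell_{i-2}$ throughout phase $i$. Since $\ell_{i-2}\in C_{i-2}$, its width during that phase is at most $w_{i-1}$. Therefore $\hat f_t(c)\le f(a^*)+2\beta w_{i-1}$.

By (6), during phase $i$ we also have $\sigma_t(c)\ge Ls$ and $\sigma_t(c)\ge\sqrt L\,w_{i-1}$. Thus
$$\frac{\hat f_t(c)-f(c)}{\sigma_t(c)}\le\frac{\Delta_c}{Ls}+\frac{2\beta}{\sqrt L}\le\frac b2 .$$
Lemma 3 bounds the probability by $100\log T\cdot L^{-(k-5)/2}$. Finally, $L^{-k/2}\le\sqrt L\,w_j/s$ by the choice of $k$. ∎

**Lemma 5.** *Let $\Gamma_j=\max_{a\in C_j}\Delta_a$. There is $H=\tilde O(d^7)$ such that $\mathbb E\,\Gamma_j\le Hw_j$ whenever $j\ge2$ and $t_j\le T$.*

*Proof.* Let $a\in C_j$ attain $\Gamma_j$, and let $\ell=\ell_{j-2}$. The arm $\ell$ was ranked at or above $a^*$ at round $t_{j-2}$, and $a$ was later ranked at or above $\ell$. All three arms have gap at most $\Gamma_j$. Since widths never increase, on $\mathcal E$ we get
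$$\Gamma_j\le8\beta\max\{\sigma^{(j-2)}(a'):\Delta_{a'}\le\Gamma_j\}.\tag{7}$$

Fix $\epsilon>0$. Apply Lemma 1, with the user's features in place of the system's, to the set $\{a':\Delta_{a'}\le\epsilon\}$. This gives a *deterministic* multiset $B^\epsilon$ of at most $4d$ such arms. Taking traces against $A_t^{-1}$ gives $\sigma_t(a')^2\le\sum_{c\in B^\epsilon}\sigma_t(c)^2$ whenever $\Delta_{a'}\le\epsilon$.

If $\mathcal E$ holds and $\Gamma_j\in(\epsilon/2,\epsilon]$, then by (7) some $c\in B^\epsilon$ satisfies
$$\sigma^{(j-2)}(c)\ge s:=\frac{\epsilon}{32\beta\sqrt d}.$$
Since $bL\ge128\beta\sqrt d$, we have $\Delta_c\le bLs/4$. Lemma 4 and a union bound give
$$\epsilon\cdot\mathbb P\big(\mathcal E,\ \Gamma_j\in(\epsilon/2,\epsilon]\big)\le4d\cdot100\log T\cdot L^5w_j\cdot32\beta\sqrt d=\tilde O(d^7)\,w_j .$$
Sum over the $O(\log T)$ powers of two in $[1/T,2]$. Smaller gaps and the failure of $\mathcal E$ contribute $O(1/T)$, and $1/T\le w_j$ by (1). ∎

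*Proof of Theorem 1.* By the end of phase $m$, replay has multiplied the exploration pulls of phase $j$ by $L^{m-j}$. Suppose $m\ge1$ and $t_{m-1}\le T$. We bound the gaps in $B_j$ by $2$ for $j\le2$, and by Lemma 5 for $j\ge3$. The expected regret of phases $0,\dots,m$ is then at most
$$4d_vqL^m\Big(6L^2+\frac{mHL}{\sqrt q}\Big)\le2\sqrt{d_vt_{m-1}}\,\big(6L^3\sqrt q+mHL^2\big),\tag{8}$$
where the inequality uses (1).

Let $m=O(\log T)$ be the phase containing round $T$, and substitute $q=L$. If $m=0$, then $R(T)\le2T\le4\sqrt{d_vqT}$ directly. ∎

The analysis tolerates the small perturbation allowed in (5). This yields two extensions, both proved in the appendix.

**Corollary 1.** *Let the noise be i.i.d. with mean zero, variance one and a finite moment generating function near zero. For a least squares user, Algorithm 1 with a suitable $q$ has regret $\tilde O\big((d^9+d^3d_v)\sqrt{d_vT}\big)$. The constants depend on the noise law.*

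**Theorem 2.** *Given $\kappa$, there is an algorithm whose regret against every ridge user with conditioning $\kappa$ is*
$$\tilde O\Big(d^9\min\big\{\sqrt{\kappa d_vT},\ d_v^{1/3}T^{2/3}\big\}\Big).$$

### 4.2 Regret lower bound

With known features, the rankings can be computed from the rewards. The classical $\Omega(\sqrt T)$ bandit lower bound therefore applies, and Theorem 1 is optimal in $T$ up to logarithms. For ridge users, the gap has an additional price.

**Theorem 3.** *Let $T$ be large enough and $\kappa\ge32\log T$. With three arms and $d_x=d_v=2$, every algorithm has regret*
$$\Omega\big(\min\{\sqrt{\kappa T},\,T^{2/3}\}\big)$$
*against some ridge user with conditioning $\kappa$.*

*Proof Sketch.* Short hidden features let the regularizer give one arm a handicap of order $\kappa$ in cumulative reward. For $n\ge\kappa^2$, this arm can be best by $n^{-1/2}$ and still stay behind for $n$ pulls with probability about $\kappa/\sqrt n$. The system then cannot distinguish it from a bad arm with ordinary features. It must pay either $n$ or $\kappa T/n$. The full proof is in the appendix. ∎

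For $\kappa<32\log T$, the classical bound already matches Theorem 2 up to logarithmic and dimension factors.

**Example.** A fixed arm set is necessary for Theorem 1. Take known scalar features $x_0=0$ and $x_1=1$, and let $n=\lceil T^{2/3}\rceil$. Suppose that rankings list only the available arms. Only arm 1 is available in the first $n$ rounds, and both arms are available afterwards.

If $\theta=-1$, then with constant probability arm 0 leads in every later round. If $\theta=n^{-1/2}$, then with constant probability it leads through the next $n$ pulls of arm 1. Given this feedback, an algorithm either pulls arm 1 more than $n$ further times or does not. Its regret in one of the two instances is $\Omega(\min\{n,T/\sqrt n\})=\Omega(T^{2/3})$.

## 5 Related Work

The closest work is Maran et al. (2024). They introduced the feedback model, and they used the lead times of random walks to obtain $\tilde O(\sqrt T)$ regret. Their setting has a separate empirical mean for each arm, so it does not cover a user who pools data across arms. We do not improve their dependence on the number of arms in that special case. Chan et al. (2019) also study an assistant that observes a learning human's choices but no rewards. In dueling bandits (Yue et al., 2012), each comparison is a fresh sample, whereas our rankings summarize the entire history.

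Yao et al. (2022) learn from the pairwise choices of a user who is estimating a linear utility. They allow more general user behavior and reach $\sqrt T$-type regret. However, they assume shared features and an arm set that finely approximates a full-dimensional convex body. We need neither assumption.

The information gap and the comparison of widths are due to Wang et al. (2021). Their system observes the rewards and uses the comparison to set payments. In principal-agent bandits (Scheid et al., 2024; Liu and Ratliff, 2025), the agent's rewards are hidden, but adjustable payments reveal the size of her preferences. Our system has no such instrument.

Covers are volumetric spanners (Hazan and Karnin, 2016), and the exchange argument is standard; see Bhaskara et al. (2023). Forced exploration at rate $\sqrt t$ gives $\sqrt T$ regret on strongly convex arm sets (Rusmevichientong and Tsitsiklis, 2010). Replay applies this growth rate to the whole adaptive history. The martingale in Lemma 3 comes from the classical study of square-root boundaries (Breiman, 1967; Shepp, 1967).

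## 6 Conclusions and Future Work

The rankings of a least squares user suffice for $\tilde O(\sqrt T)$ regret in linear bandits, whatever the number of arms and even when her features are hidden. With ridge regularization, hidden features raise the optimal rate to $\min\{\sqrt{\kappa T},T^{2/3}\}$.

We have not determined the optimal dependence on dimension, and we do not expect $d^9$ to be tight. It also remains open whether the top-ranked arm alone is enough feedback.

## A Proof Details

### Proof of Lemma 2

We use Theorem 1 of Abbasi-Yadkori et al. (2011). For a fixed $V\succ0$, predictable features and 1-sub-Gaussian noise, with probability at least $1-\delta$,
$$\|S_t\|^2_{(V+A_t)^{-1}}\le2\log\frac1\delta+\log\frac{\det(V+A_t)}{\det V}\qquad\text{for all }t.$$
Take $\delta=1/T$ and $V=A_{t_0}$, which is deterministic. For $t_0\le t\le T$ we have $V+A_t\preceq2A_t$, and $V+A_t\preceq TV$ by (4). Hence $\|S_t\|_{A_t^{-1}}^2\le2(d+2)\log T\le\beta^2$.

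The least squares estimate is $\bar\theta_t=\theta+A_t^{-1}S_t$, so it satisfies the second part of (5) with zero error.

For a ridge user, (4) gives $A_t\succeq(q/\kappa^2)I\succeq LI$. Thus $\|\bar\theta_t\|\le1+\beta/\sqrt L\le2$. Since $\hat\theta_t-\bar\theta_t=-(A_t+I)^{-1}\bar\theta_t$, we get $\|\hat\theta_t-\bar\theta_t\|_{A_t}\le2/\sqrt L\le b/4$. Cauchy–Schwarz completes the proof. ∎

### Proof of Lemma 3

Write $u=x_c$ and $\sigma_t=\sigma_t(c)$. Let $\tau_j=Lt_{j-1}$ be the last round of the replay in phase $j\ge1$.

A *checkpoint* is the last round of a pass, or any round of an exploration step. By (4) and the size of a pass, consecutive checkpoints $t<t'$ from $\tau_1$ on satisfy $A_{t'}\preceq(1+1/q)A_t$. Hence
$$1-1/q\le\sigma_{t'}^2/\sigma_t^2\le1.\tag{9}$$

**Step 1: replacing the old orthogonal noise.** Let $g_1,g_2,\dots$ be standard Gaussian vectors in $\mathbb R^{d_x}$, independent of each other and of everything else. For phase $j\ge1$, abbreviate $A=A_{t_{j-1}}$ and set
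$$\Pi_j=I-\frac{uu^\top A^{-1}}{u^\top A^{-1}u},\qquad D_j=(I-\Pi_j)D_{j-1}+\Pi_j\big(A^{1/2}g_j-S_{t_{j-1}}\big),\qquad D_0=0 .$$
Here $\Pi_j$ is the orthogonal projection away from $u$ in the $A^{-1}$ inner product. Define
$$Y_t=u^\top A_t^{-1}(S_t+D_j)/\sigma_t\qquad\text{for }\tau_j\le t\le\tau_{j+1}.$$
At $t=\tau_j$, using $D_j$ or $D_{j-1}$ gives the same value. Indeed, $A_{\tau_j}=LA$, the difference $D_j-D_{j-1}$ lies in the range of $\Pi_j$, and $u^\top A^{-1}\Pi_j=0$.

The bound $\mathbb P(\|g_j\|^2>z)\le2^{d/2}e^{-z/4}$ shows that $\|g_j\|\le\beta$ for all $j\le i_1$, except with probability $1/T$. On this event and $\mathcal E$,
$$\|D_j\|_{A_{\tau_j}^{-1}}\le L^{-1/2}\big(\|D_{j-1}\|_{A^{-1}}+2\beta\big).$$
Since $A_t$ is increasing, induction gives $\|D_j\|_{A_{\tau_j}^{-1}}\le4\beta/\sqrt L\le b/4$. With (5), this yields
$$\Big|Y_t-\frac{\hat f_t(c)-f(c)}{\sigma_t}\Big|\le\frac b2.$$
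So, up to probability $1/T$, the event in the lemma implies
$$\mathcal S=\{Y_t\le b\text{ at all checkpoints in }[\tau_{i_0},\tau_{i_1}]\}.$$
The remaining steps bound $\mathbb P(\mathcal S)$ without conditioning on $\mathcal E$.

**Step 2: the law of $Y$.** Given the history through $t_{j-1}$, the increments $W$ of $S_t$ over the passes of phase $j$ are independent $N(0,A/q)$ vectors. Let $\mathcal H_j$ be generated by:

- the noise through round $t_{j-1}$;
- the vectors $g_1,\dots,g_{j-1}$;
- the scalars $u^\top A^{-1}W$ for the passes of phase $j$.

These $\sigma$-fields increase with $j$. At the end of each pass, $A_t$ is a multiple of $A$. So $\mathcal H_j$ determines $Y$ at all checkpoints up to $\tau_j$. It also determines $C_{j-1}$, and hence all pulls in $(\tau_j,\tau_{j+1}]$.

The covariance of $\Pi_jW$ and $u^\top A^{-1}W$ is $\Pi_ju/q=0$, so the two are independent. Given $\mathcal H_j$, the vector
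$$\Pi_j(S_{\tau_j}+D_j)=\Pi_j\big(S_{\tau_j}-S_{t_{j-1}}+A^{1/2}g_j\big)$$
is therefore distributed as $\Pi_j$ applied to $N(0,LA)$. The complementary component $(I-\Pi_j)(S_{\tau_j}+D_j)$ is determined by $Y_{\tau_j}$. In other words, $S_{\tau_j}+D_j$ has the law of an $N(0,A_{\tau_j})$ vector conditioned on the value of $Y_{\tau_j}$. All later noise is fresh.

Now fix a sequence of pulls, and let a noise sum $\tilde S_t$ start from $N(0,A_{\tau_j})$. For $s\le t$,
$$\operatorname{Cov}\big(u^\top A_s^{-1}\tilde S_s,\ u^\top A_t^{-1}\tilde S_t\big)=\sigma_t^2 .$$
The normalized process thus has correlations $\sigma_t/\sigma_s$. These are multiplicative, so the process is a Gaussian Markov chain.

We conclude that, given $\mathcal H_j$, the values of $Y$ at the checkpoints in $[\tau_j,\tau_{j+1}]$ evolve by
$$Y'=\rho Y+\sqrt{1-\rho^2}\,G.\tag{10}$$
The $G$ are independent standard Gaussians, and the coefficients $\rho=\sigma_{t'}/\sigma_t$ are $\mathcal H_j$-measurable. The interval contains a full replay, so the product of its coefficients is at most $L^{-1/2}$.

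The pulls up to $\tau_1$ are deterministic, so $Y_{\tau_1}$ is standard Gaussian. Also $\mathbb E|Y_{\tau_{j+1}}|\le L^{-1/2}\,\mathbb E|Y_{\tau_j}|+1$. Hence $\mathbb E|Y_{\tau_j}|\le2$ for all $j$.

**Step 3: an eigenfunction.** Let $\gamma=1/\log T\le1/2$ and $p=1-\gamma$, and define
$$h(y)=\int_0^\infty\big(1-e^{zy-z^2/2}\big)z^{-1-p}\,dz .$$
Fubini's theorem and the substitution $z\mapsto\rho z$ give
$$\mathbb E\,h\big(\rho y+\sqrt{1-\rho^2}\,G\big)=\rho^p\,h(y).\tag{11}$$

Integrating over $z\ge2$ shows that $h(0)\ge0.43$. Splitting the integral at $z=1$ shows that $h(0)\le2.5$. The same split gives
$$0\le-h'(y)\le e^{y_+^2/2}\big(1/\gamma+\sqrt{2\pi}\big)\le(3/\gamma)\,e^{y_+^2/2}.$$
Recalling that $b=\gamma/40$, we obtain
$$h(y)\ge\tfrac14\ \text{ for }y\le2b,\qquad -\tfrac3\gamma e^{y_+^2}\le h(y)\le2.5+\tfrac3\gamma|y|\ \text{ for all }y.\tag{12}$$

Consider one step of (10) from $y\le b$. By (9), $Y'\le b+|G|/\sqrt q$. So $h(Y')<0$ requires $|G|>b\sqrt q\ge16\beta$. In that case $Y'\le2|G|/\sqrt q$, and $h(Y')\ge-(3/\gamma)e^{G^2/8}$. Moreover,
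$$\tfrac3\gamma\,\mathbb E\big[e^{G^2/8}\mathbf 1\{|G|>16\beta\}\big]\le\tfrac{3\sqrt2}\gamma\,e^{-32\beta^2}\le T^{-3}.$$
Combining this with (11),
$$\mathbb E\big[h(Y')\mathbf 1\{Y'\le b\}\big]\le\rho^p\,h(y)+T^{-3}.\tag{13}$$

**Step 4: iteration.** Apply (13) within each interval $[\tau_j,\tau_{j+1}]$, conditionally on $\mathcal H_j$. Then chain the intervals by the tower rule. There are at most $T$ checkpoints. With $n=i_1-i_0$, (12) gives
$$\tfrac14\mathbb P(\mathcal S)\le\mathbb E\big[h(Y_{\tau_{i_1}})\mathbf 1_{\mathcal S}\big]\le L^{-pn/2}(2.5+6\log T)+T^{-2}.$$
Since $L^n\le T$, we have $L^{-pn/2}\le eL^{-n/2}$ and $1/T\le L^{-n/2}$. Adding the $1/T$ from Step 1 gives a total of at most $100\log T\cdot L^{-n/2}$. ∎

### Proof of Corollary 1

Komlós et al. (1976) couple such noise with i.i.d. standard Gaussians so that the first $n$ partial sums differ by at most $C\log n+z$, except with probability $Ce^{-z/C}$. Here $C$ depends only on the noise law.

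The pulls of a phase are fixed at its start. Conditionally on all earlier phases, apply the coupling independently to each arm pulled in the phase. Define $S_t$ from the Gaussian noise.

There are $O(d_v\log^2T)$ pairs of a phase and an arm pulled in it, and at most $T$ of them occur by round $T$. With probability $1-1/T$, each pair has partial-sum discrepancy $O(\log T)$. By (4), the true noise sum then differs from $S_t$ by $O(d_v\log^3T/\sqrt q)$ in the $A_t^{-1}$ norm.

This is at most $b/4$ for $q=L+\lceil C'd_v^2\log^8T\rceil$ with $C'$ large. Hence $\mathbb P(\mathcal E)\ge1-2/T$. The proof of Lemma 3 is unchanged once $\mathcal H_j$ contains both noise sequences through $t_{j-1}$. The bound follows as in Theorem 1, using (8). ∎

### Proof of Theorem 2

First suppose $T<d_v\kappa^3$, so that the minimum equals $d_v^{1/3}T^{2/3}$. The claim is trivial for $T<d_v$. Otherwise, pull each element of a cover of $\mathcal A$ exactly $n=\lceil(T/d_v)^{2/3}\rceil$ times, and then commit to the top-ranked arm.

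At that point $\hat\theta-\theta=(A+I)^{-1}(S-\theta)$. By Lemma 1, every prediction error is at most $(\|S\|_{A^{-1}}+1)/\sqrt n$. Since $\mathbb E\|S\|_{A^{-1}}\le\sqrt d$, the regret is at most
$$8d_vn+4T\sqrt{d/n}=O\big(\sqrt d\,d_v^{1/3}T^{2/3}\big).$$

Now suppose $T\ge d_v\kappa^3$. Run Algorithm 1 with $q=\lceil\kappa^2\rceil L$ through the first phase $m$ with $t_m\ge T/\kappa$. If any rounds remain, commit to $\ell_m$.

If $m\ge1$, then $t_{m-1}<T/\kappa$, and (8) bounds the cost of the phases by $\tilde O(d^9\sqrt{\kappa d_vT})$. If $m=0$, the cost is at most $8d_vq=\tilde O(d\sqrt{\kappa d_vT})$.

The committed arm has expected gap $\tilde O(d^7)\,w_m$. For $m\ge2$ this follows from Lemma 5. For $m\le1$ it follows from (3) and Lemma 2. By (1), $w_m\le\sqrt{8d_v\kappa/T}$, so commitment costs $\tilde O(d^7\sqrt{\kappa d_vT})$. ∎

### Proof of Theorem 3

**The instances.** The system's features are $v_0=0$, $v_1=e_1$ and $v_2=e_2$. For $m\ge8$ and $|\mu|\le1/(2m)$, define instance $(m,\mu)$ by
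$$x_0=0,\qquad x_1=\big(\tfrac12,0\big),\qquad x_2=\big(\tfrac2m,\tfrac2m\big),\qquad\theta=\big(-\tfrac12,\tfrac{1+m\mu}2\big).$$
The norm constraints hold, and the user has conditioning $m$. The expected rewards are $0$, $-1/4$ and $\mu$.

Let $y_i(k)$ be the sum of the first $k$ rewards of arm $i$. At counts $N_1,N_2$, write $y_i=y_i(N_i)$. In the coordinates $(f(1),f(2))$, the ridge penalty has matrix $\begin{pmatrix}8&-m\\-m&m^2/4\end{pmatrix}$. Hence, for some $D>0$,
$$D\hat f(1)=(N_2+m^2/4)\,y_1+m\,y_2,\qquad D\hat f(2)=m\,y_1+(N_1+8)\,y_2 .$$

Suppose that
$$y_1\le-(N_1+8)/8,\tag{14}$$
$$-(N_2+m)/8<y_2<m/8.\tag{15}$$
Then $\hat f(2)<0$. Also, because $m^2/4-m\ge m^2/8\ge m$,
$$D\big(\hat f(2)-\hat f(1)\big)\ge\tfrac18(N_1+8)(N_2+m^2/8)+(N_1+8-m)\,y_2 .$$
For $y_2\ge0$, the right side is at least $m^2/8-my_2>0$. For $y_2<0$, it is at least $(N_1+8)\big((N_2+m)/8+y_2\big)>0$. So (14) and (15) force the ranking $0\succ2\succ1$.

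Arm 1 has drift $-1/4$. Thus (14) holds for all $N_1\ge1$ with positive constant probability, independently of arm 2.

**Reduction.** Set $m=\min\{\kappa,T^{1/3}\}$ and $n=\lceil\sqrt{mT}\rceil$. For large $T$ we have $m\ge32\log T$ and $m^2\le n\le T/2$.

Until a nonzero arm is pulled, the feedback is the same in all instances. By exchanging the roles of arms 1 and 2 if needed, we may assume that, with probability at least $1/2$ over its random seed, the algorithm does not pull arm 2 before arm 1.

For such a seed, consider the hypothetical run in which the ranking is $0\succ2\succ1$ from the first pull of arm 1 onward. Let $N$ be the number of pulls of arm 2 in this run. Among these seeds, either those with $N>n$ or those with $N\le n$ have total probability at least $1/4$.

**Case $N>n$.** Use instance $(8,-1/16)$. Condition (15) becomes $|y_2(k)+k/16|<1+k/16$. This holds for all $k$ with positive constant probability. Together with (14), it makes the real run equal the hypothetical one. Arm 2 has gap $1/16$, so the regret is $\Omega(n)$.

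**Case $N\le n$.** Use instance $(m,\mu)$ with $\mu=1/(2\sqrt n)$. Embed $y_2$ in a Brownian motion with drift $\mu$, and put $z=m/(8\sqrt n)\le1/8$. By the reflection formula, the motion stays below $m/8$ until time $n$ with probability
$$\Phi(z-\tfrac12)-e^{z}\,\Phi(-z-\tfrac12)=\Omega(z),$$
where $\Phi$ is the standard normal distribution function. The probability that it ever reaches the line $-(k+m)/8$ is at most $e^{-m/32}\le1/T=o(z)$.

So with probability $\Omega(m/\sqrt n)$, (14) holds for all $N_1\ge1$ and (15) holds for all $N_2\le n$. The real run then equals the hypothetical one, and it contains at least $T/2$ pulls with gap at least $\mu$. The regret is $\Omega(Tm/n)$.

In both cases the regret is $\Omega(\sqrt{mT})=\Omega(\min\{\sqrt{\kappa T},T^{2/3}\})$. ∎
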